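\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{\bf Model-based Mirror Ascent without Function Approximation: Exact Sampling and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-based mirror ascent for offline reinforcement learning (RL) defines its policies by a recursion over all states, so no policy class has to be chosen. Evaluating $T$ steps of this recursion by nested Monte Carlo takes a number of simulator calls exponential in $T$, which is the stated reason for adding function approximation. We ask what it really costs to draw one action from the $T$-th policy. With effective horizon $H\ge2$ and step size $\eta$ satisfying $1/T\lesssim\eta H\le1$, the answer is
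\[
H^{\Theta\left(T\min\{1,\;\eta H^{3/2}\}\right)}
\]
simulator calls. For the step size of the MoMA algorithm and large $T$, this equals $H^{\Theta(\sqrt{HT\log|\cA|})}$, which is subexponential in $T$. The upper bound is attained by a sampler that makes no error and works on any state space. The lower bound holds on actual runs of MoMA, even if a constant error is allowed. We also show that the changes of model caused by pessimism are responsible for this growth. At a fixed discount and action set, one model allows approximate sampling at quasi-polynomial cost, whereas two models can already force $e^{\Omega(\sqrt T)}$ calls.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks a good policy from a fixed dataset, for problems in which experimenting with the environment is costly or unsafe \citep{levine}. Such data usually cover only a few policies. Pessimistic methods cope with this by judging each policy in the least favorable environment that is consistent with the data. They have been developed in both model-free \citep{xie} and model-based \citep{uehara} forms.

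One attraction of the model-based form is that it needs no policy class. The MoMA algorithm of \citet{hong} exploits this by alternating two steps. It selects the worst model in a confidence set for the current policy, and then takes a mirror ascent step at every state, using the $Q$ function of that model. On a large state space the resulting policies cannot be tabulated. To act with the $T$-th policy one needs the $Q$ function of the previous policy, hence rollouts of that policy, and so on. \citet[Section 4.2 and Appendix A.2]{hong} observe that if each level makes $C$ calls to the level below, the total is $\Omega(C^T)$. They therefore fit the policy by regression, following \citet{lan}. This adds an approximation error and a distribution mismatch coefficient to their guarantee.

The count $C^T$ describes one implementation. It leaves open whether another implementation could execute the unrestricted policies cheaply, and whether they can be executed without error at all. General methods for nested expectations do not settle this, since their guarantees also deteriorate at least exponentially with the nesting depth \citep{rainforth,syed}. To our knowledge, neither a subexponential sampler nor a lower bound for all samplers was known.

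In this study, we determine the cost up to a constant factor in the exponent, jointly in the number of iterations $T$, the step size $\eta$ and the effective horizon $H$. A short rejection procedure already samples the iterates exactly with $e^{\eta TH^2}$ expected simulator calls. A second exact sampler lowers the exponent to $O(\eta TH^{3/2}\log H)$. We then prove that this exponent is optimal for $\eta\le H^{-3/2}$, including its logarithm. The step size of MoMA is of order $T^{-1/2}$, so its cost grows exponentially in $\sqrt T$ rather than in $T$.

Both bounds come from one time scale. In about $1/(\eta H^{3/2})$ iterations, the action probabilities move by at most about $H^{-1/2}$. This is barely visible at one state, but it is just enough to change the outcome of a trajectory of length $H$. Our sampler pays, on average, a factor polynomial in $H$ for each such period. In the hard instances, the pessimistic step switches models once per period, and each period decodes one layer of a code that is polynomially expensive to read directly.

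Section \ref{sec:pre} fixes the setting. Section \ref{sec:basic} gives the rejection sampler and Section \ref{sec:fast} the faster one. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:con} closes with open questions.

\section{Preliminaries}\label{sec:pre}

\textbf{Markov decision processes:} We consider a measurable state space $\mathcal S$, a finite action set $\cA$, a known reward $r(s,a)\in[0,1]$, an initial distribution $\mu_0$ and a discount $\gamma<1$. Let $H=1/(1-\gamma)$. For a transition model $P$ and a stationary policy $\pi$, we use the normalized functions
\[
q_P^\pi=(1-\gamma)Q_P^\pi\in[0,1],\qquad v_P^\pi=(1-\gamma)V_P^\pi\in[0,1],\qquad A_P^\pi=q_P^\pi-v_P^\pi .
\]
For a bounded function $\xi(s,a)$, the policy $\pi[\xi]$ is defined by $\pi[\xi](a\mid s)\propto\pi(a\mid s)e^{\xi(s,a)}$. The norm $\|\cdot\|$ is the supremum norm, and logarithms are natural.

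\noindent\textbf{Model-based mirror ascent:} Algorithm 1 of \citet{hong}, with the KL divergence and a constant step size $\eta$, starts from the uniform policy $\pi_0$ and iterates
\begin{equation}\label{eq:moma}
P_t\in\arg\min_{P\in\mathcal C}\E_{s\sim\mu_0}v_P^{\pi_t}(s),\qquad
\pi_{t+1}=\pi_t\big[\kappa\, q_{P_t}^{\pi_t}\big],\qquad \kappa:=\eta H.
\end{equation}
The confidence set $\mathcal C$ consists of the models in a given class whose empirical loss is within a given radius of the smallest one. We call a sequence satisfying \eqref{eq:moma} a \emph{run}. Their analysis uses $\kappa=\sqrt{2\log|\cA|/T}$.

\noindent\textbf{Sampling cost:} We take the models $P_0,\dots,P_{T-1}$ as given. A \emph{query} $(t,s,a)$ returns an independent draw from $P_t(\cdot\mid s,a)$. A \emph{sampler} receives a state $s$, makes queries, and outputs an action. It has \emph{error} $\varepsilon$ if the law of its output is always within total variation distance $\varepsilon$ of $\pi_T(\cdot\mid s)$, and it is \emph{exact} if $\varepsilon=0$. Its \emph{cost} is the supremum, over inputs, of the expected number of queries.

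All subroutine calls use fresh randomness. Hence, if a subroutine has cost at most $c$ and is called a random number $N$ of times, its expected total cost is at most $c\,\E N$. We use this fact throughout.

\section{Exact sampling for model-based mirror ascent}\label{sec:basic}

Algorithm \ref{alg:basic} follows the two steps of \eqref{eq:moma}, but it never computes a $Q$ value or an action probability.

\begin{algorithm}[ht]
\caption{$\textsc{Draw}(t,s)$: an exact sample from $\pi_t(\cdot\mid s)$}\label{alg:basic}
\begin{algorithmic}
\STATE If $t=0$, return a uniform action.
\REPEAT
\STATE Let $a=\textsc{Draw}(t-1,s)$ and draw $N\sim\mathrm{Poisson}(\kappa)$.
\STATE Generate $N$ rollout bits at $(s,a)$ in model $P_{t-1}$, acting with $\textsc{Draw}(t-1,\cdot)$.
\UNTIL{all $N$ bits equal $1$.}
\STATE Return $a$.
\end{algorithmic}
\end{algorithm}

\subsection{Policy evaluation: one random bit}

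Draw $L$ with $\Pr(L=j)=(1-\gamma)\gamma^j$ for $j\ge0$. Starting from $(s_0,a_0)=(s,a)$, run $P$ and $\pi$ for $L$ transitions, and output a Bernoulli variable with mean $r(s_L,a_L)$. This \emph{rollout bit} has mean $q_P^\pi(s,a)$. In expectation it uses $H-1$ queries and $H-1$ draws from $\pi$.

\subsection{Policy improvement: Poisson rejection}

Suppose that we can sample a policy $\pi$ and generate bits with mean $f(s,a)$. Propose $a\sim\pi(\cdot\mid s)$, generate a $\mathrm{Poisson}(\delta)$ number of bits, and accept if none is zero. The acceptance probability is $e^{-\delta(1-f(s,a))}$, so the first accepted action has law $\pi[\delta f]$. In expectation this takes at most $e^\delta$ proposals and $\delta e^\delta$ bits. The device is standard in exact simulation \citep{beskos,dughmi}.

By induction, Algorithm \ref{alg:basic} is exact. Its cost satisfies $c_0=0$ and $c_{t+1}\le e^\kappa\{c_t+\kappa(H-1)(1+c_t)\}$. Therefore
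\begin{equation}\label{eq:basic}
1+c_T\le\big\{e^\kappa(1+\kappa(H-1))\big\}^T\le e^{\kappa TH}.
\end{equation}
The saving over nested Monte Carlo arises because, for small $\kappa$, most levels generate no rollout at all.

\section{A faster algorithm}\label{sec:fast}

The exponent in \eqref{eq:basic} has the wrong dependence on $H$. In this section we assume $H\ge2$ and $h:=\kappa\sqrt H\le1$, and we split the iterations into blocks of length $n$. The parameters are
\begin{equation}\label{eq:par}
\ell=\lceil\log H\rceil,\quad n=\lfloor\ell/h\rfloor,\quad J=300\ell,\quad
\epsilon_t=\frac{e^{-256\ell}}{16H}(1+256h)^t .
\end{equation}
Within a block we number the iterations from $0$, and we write $\nu$ for its first policy. Thus $\pi_t=\nu[\theta_t]$, where $\theta_t=\kappa\sum_{u<t}q_{P_u}^{\pi_u}$. Algorithm \ref{alg:fast} turns a sampler for $\nu$ into one for $\pi_t$, $t\le n$. It is applied to the blocks in succession.

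\subsection{Bounded unbiased estimates}

A \emph{$B$-coin} for a function $f$ is a procedure that, on input $z$, returns a value in $[-B,B]$ with mean $f(z)$. Multiplying independent coins gives a coin for the product, and calling a coin at a random input gives a coin for the average.

We also use a \emph{sum rule}. Let $f=\sum_i f_i$, where $f_i$ has a $B_i$-coin and $\sum_iB_i\le B$. Select $i$ with probability $B_i/B$ and return $B/B_i$ times its coin; with the remaining probability return $0$. This is a $B$-coin for $f$ that evaluates at most one term.

\subsection{Pilot policies by Picard iteration}

Define
\begin{equation}\label{eq:picard}
\theta^0_t=0,\qquad \theta_t^{j+1}=\kappa\sum_{u<t}q_{P_u}^{\nu[\theta_u^j]} .
\end{equation}
A rollout bit for $P_u$ and $\nu[\theta_u^j]$, with $u$ uniform in $\{0,\dots,t-1\}$, has mean $\theta_t^{j+1}/(\kappa t)$. So Poisson rejection samples each policy $\nu[\theta^j_t]$ exactly, with recursion depth $j$. We call $\tilde\pi_t=\nu[\theta_t^J]$ the \emph{pilot}.

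\subsection{Exact correction of the pilot}

Let $\xi_t=\theta_t-\theta_t^J$ and $b_t=\theta_t^{J+1}-\theta_t^J$. Then $\pi_t=\tilde\pi_t[\xi_t]$, and
\begin{equation}\label{eq:corr}
\xi_t=b_t+\kappa\sum_{u<t}\Big(q_{P_u}^{\tilde\pi_u[\xi_u]}-q_{P_u}^{\tilde\pi_u}\Big).
\end{equation}
The residual $b_t$ is small, and Appendix \ref{app:upper} builds an $(\epsilon_0/2)$-coin for it. The next lemma handles the other terms. It spends many rollouts of the pilot to find the few places where the correction has to be examined.

\begin{lemma}\label{lem:corr}
Let $H\ge2$, and let $\xi$ have an $\epsilon$-coin with $\epsilon\le1/(16H)$. Then $q_P^{\pi[\xi]}-q_P^\pi$ has a $64\sqrt H\epsilon$-coin. In expectation, it uses at most two calls to the coin for $\xi$, and $O(H^3)$ queries and draws from $\pi$.
\end{lemma}

\begin{algorithm}[ht]
\caption{An exact sample from $\pi_t(\cdot\mid s)$ within one block}\label{alg:fast}
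\begin{algorithmic}
\STATE {\bfseries Subroutine} $\textsc{Coin}_t$: select one of the following cases.
\STATE \quad With probability $\epsilon_0/(2\epsilon_t)$, return $2\epsilon_t/\epsilon_0$ times the coin for $b_t$.
\STATE \quad With probability $64h\epsilon_u/\epsilon_t$ for each $u<t$, return $\epsilon_t/(64\sqrt H\epsilon_u)$ times the coin
\STATE \qquad of Lemma \ref{lem:corr}, built from $P_u$, $\tilde\pi_u$ and $\textsc{Coin}_u$.
\STATE \quad Otherwise return $0$.
\STATE {\bfseries Output:} Poisson rejection with proposal $\tilde\pi_t$, $\delta=2\epsilon_t$, and bits drawn as $\mathrm{Bernoulli}\big((1+\textsc{Coin}_t(s,a)/\epsilon_t)/2\big)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}

We now state matching bounds on the sampling cost, with proofs in Appendix \ref{app:proofs}. Below, $c$, $C$ and $C_0$ are positive absolute constants.

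\begin{assumption}\label{ass}
(a) (Discount). $\gamma\ge1/2$. \ (b) (Step size). $C_0/T\le\kappa\le1$, where $C_0$ is sufficiently large.
\end{assumption}

Some lower bound on $\kappa T$ is needed, because otherwise $\pi_T$ is nearly uniform and approximate sampling is free. The cost is governed by
\[
\Lambda:=T\min\{1,\kappa\sqrt H\}=T\min\{1,\eta H^{3/2}\}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption \ref{ass}, for every state space, action set and sequence of models, each of $\pi_0,\dots,\pi_T$ can be sampled exactly at cost at most $H^{C\Lambda}$. The sampler is Algorithm \ref{alg:fast} if $\kappa\sqrt H\le1$, and Algorithm \ref{alg:basic} otherwise.
\end{theorem}

The sampler for $\pi_t$ queries only $P_0,\dots,P_{t-1}$, so it is available when $P_t$ has to be selected. Because it is exact, the guarantee for the idealized algorithm \citep[Theorem 2]{hong} applies to the policy that is actually executed. That guarantee has no function approximation term.

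Our lower bounds hold for a \emph{strong sampler}. Its query returns the whole distribution $P_t(\cdot\mid s,a)$, and it is told in advance the index of the model selected at each iteration.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $\gamma,\kappa,T$ satisfying Assumption \ref{ass} and every even $|\cA|$, there is a family of runs on a finite state space on which every strong sampler with error $1/10$ has cost at least $H^{c\Lambda}$. In these runs the worst model is unique at every iteration.
\end{theorem}

Substituting $\kappa=\sqrt{2\log|\cA|/T}$ answers the question for MoMA.

\begin{corollary}
Let $\gamma\ge1/2$, let $|\cA|$ be even, and let $T\ge\max\{C_0^2,\,2H\log|\cA|\}$. With the step size of \citet{hong}, the optimal worst-case cost of sampling $\pi_T$ is
\[
\exp\Big(\Theta\big(\sqrt{HT\log|\cA|}\,\log H\big)\Big)
\]
for every error in $[0,1/10]$.
\end{corollary}

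Thus exactness changes only the constant in the exponent. The last result locates the source of the growth in $T$.

\begin{theorem}[One model versus two]\label{thm:two}
Let Assumption \ref{ass} hold.\\
(a) If $|\mathcal C|=1$, then for every $\varepsilon\in(0,1)$ there is a sampler with error $\varepsilon$ and cost $T^{O(\log^2T+\log(1/\varepsilon))}$. The implied constant depends only on $\gamma$ and $|\cA|$.\\
(b) For every even $|\cA|$, there is a family of runs on a finite state space, with $|\mathcal C|=2$ and unique worst models, on which every strong sampler with error $1/10$ has cost at least $e^{c\kappa T}$.
\end{theorem}

With one model, mirror ascent converges in value, the advantages of the actions it plays decay, and perturbations grow slowly. With two models, the pessimistic step can undo each update. This holds the policy on an unstable orbit, along which perturbations grow exponentially.

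\section{Conclusion}\label{sec:con}

We showed that the unrestricted policies of model-based mirror ascent can be executed exactly from simulators, and we determined the optimal cost up to a constant in the exponent. For the step size of MoMA, the $C^T$ cost of nested Monte Carlo is avoidable, but polynomial cost is impossible. A method with polynomially many queries, whether or not it uses function approximation, must therefore depart from the true iterates on some runs.

Several questions remain. The constants in Algorithm \ref{alg:fast} are large, and we have not tried to make it practical. We do not know whether Theorem \ref{thm:two}(a) can be improved to a polynomial bound. It would also be useful to know how the exponent changes under other Bregman distances.

\newpage
\section*{Appendix}
\appendix

\section{Further discussions}

\subsection{Comparisons with existing works: the upper bound}

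Local planners also work from a simulator at a cost independent of the number of states \citep{kearns,grill}. They approximate the optimal, or regularized optimal, solution of one fixed model. Our target is a prescribed iterate of a recursion whose model keeps changing. Methods with fitted critics or parametric actors \citep{xie,lan,li} avoid the recursion by introducing a function class, and their guarantees depend on that class.

\citet{dughmi} sample exactly from one softmax distribution with unknown means, at polynomial cost. Nesting their bound $T$ times again gives a bound exponential in $T$. Picard iteration is the basis of the multilevel methods of \citet{hutz}. The factor $\sqrt H$ comes from a total variance argument of the kind used by \citet{azar}. The new ingredient is Lemma \ref{lem:corr}, which turns that variance bound into a bound on the number of recursive calls.

\subsection{Comparisons with existing works: the lower bound}

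Our code is modeled on the approximate index function of \citet{bendavid}. They used it to show that many weakly informative observations can be more useful than a few exact ones. We add noise to the table entries so that likelihood ratios stay bounded. The lazy simulation in Lemma \ref{lem:query} is the idea behind the conflict complexity of \citet{gavinsky}. The connection to RL is that mirror ascent produces such weak observations at all states at once. Our lower bounds concern reproducing the iterates; they do not say that finding some good policy is hard.

\section{Technical proofs}\label{app:proofs}

We first prove the upper bound. We then prove Theorem \ref{thm:two}, whose second part is used in the proof of Theorem \ref{thm:lower}.

\subsection{Proof of Lemma \ref{lem:corr}}

Let $w=\pi[\xi]/\pi-1$, and let $A$ and $G$ be the advantage function and the operator of Lemma \ref{lem:var} for $P$ and $\pi$.

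\emph{A coin for $w$.} Put $x=e^\xi-1=\sum_{j\ge1}\xi^j/j!$ and $y(s)=\E_{a\sim\pi}x(s,a)$. The sum rule gives $2\epsilon$-coins for $x$ and $y$, each using $e^\epsilon/2\le1$ calls to $\xi$ in expectation. Now
\[
w=\frac{x-y}{1+y}=\sum_{j\ge0}(x-y)(-y)^j .
\]
Term $j$ has a $4\epsilon(2\epsilon)^j$-coin that makes $j+1$ calls to $x$ or $y$. Since $\epsilon\le1/32$, the sum rule gives an $8\epsilon$-coin for $w$. It uses at most $\frac12\sum_j(j+1)(2\epsilon)^j\le1$ calls to $\xi$, and at most one draw from $\pi$, in expectation.

\emph{A coin for $G(wA)$.} The operator $G/(\gamma H)$ is a probability kernel. It is sampled by running $P$ and $\pi$ for a geometric number of transitions with mean $H$. Fix an input $(s,a)$ and define a \emph{trial} as follows.
\begin{enumerate}
\item Draw $z=(s',a')$ from this kernel.
\item Let $\hat A$ be the average of $\lceil H\rceil$ independent copies of $X-X'$. Here $X$ is a rollout bit at $z$, and $X'$ is a rollout bit at $(s',a'')$ with $a''\sim\pi(\cdot\mid s')$.
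\item Declare success with probability $|\hat A|$.
\end{enumerate}
A trial uses $O(H^2)$ queries and draws. Given $z$, the variable $\hat A$ has mean $A(z)$ and variance at most $1/H$. By Lemma \ref{lem:var}(b), the success probability satisfies
\[
p=\E|\hat A|\le\frac{(G|A|)(s,a)}{\gamma H}+\frac1{\sqrt H}\le\frac2{\sqrt H}.
\]
Generate a bit with mean $p\sqrt H/4\le1/2$. Lemma \ref{lem:huber} does this with $O(\sqrt H)$ trials, and thinning suffices if $\sqrt H\le4$. If the bit is $0$, return $0$. Otherwise run fresh trials until one succeeds, and return $4\gamma\sqrt H\operatorname{sign}(\hat A)$ times the coin for $w$ at that trial's $z$. This last stage adds at most $\sqrt H/4$ trials in expectation. If $p>0$, the output has mean
\[
\frac{p\sqrt H}4\cdot4\gamma\sqrt H\cdot\frac{\E[\hat A\,w(z)]}p=G(wA)(s,a).
\]
If $p=0$, both the output and $G(wA)(s,a)$ vanish. We have built a $32\sqrt H\epsilon$-coin that calls $w$ at most once.

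\emph{Higher-order terms.} Let $Wf=G(wf)$, so that $\|W\|\le8\epsilon H\le1/2$. Lemma \ref{lem:var}(a) gives
\[
q_P^{\pi[\xi]}-q_P^\pi=\sum_{j\ge0}W^jG(wA).
\]
Term $j$ has a $2^{-j}32\sqrt H\epsilon$-coin, which makes $j$ further draws from the kernel and at most $j+1$ calls to $w$. The sum rule gives a $64\sqrt H\epsilon$-coin with at most $\sum_j(j+1)2^{-j-1}=2$ expected calls to $w$. The expected number of queries and draws is $O(H^{5/2})$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

If $\kappa\sqrt H>1$, then $\Lambda=T$. Since $\kappa\le1$, the first bound in \eqref{eq:basic} is at most $(eH)^T\le H^{3T}$. Assume now that $h\le1$, and consider one block. Within the block, we count a draw from $\nu$ as one query. By \eqref{eq:par},
\[
nh\le\ell,\qquad n\kappa\le\ell/\sqrt H\le2,\qquad \epsilon_n\le1/(16H).
\]

\emph{Accuracy of the pilot.} Let $e_t^j=\|\theta_t^j-\theta_t\|$. Then $e_t^0\le2$, and Lemma \ref{lem:var}(c) gives $e_t^{j+1}\le h\sum_{u<t}e_u^j$. By induction,
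\[
e_t^j\le2h^j\binom tj\le\frac{2\ell^j}{j!}.
\]
For $j\ge J$ the right side is at most $2e^{-j}\le\epsilon_0/8$. Hence $\|b_t\|\le\epsilon_0/4$.

\emph{Cost of the pilot.} Let $k_j$ bound the cost of sampling $\nu[\theta_t^j]$ for all $t\le n$. Poisson rejection with $\delta\le2$ allows $k_0=1$ and $k_{j+1}=e^2\{1+2H(1+k_j)\}$. Thus $k_j\le(40H)^j$.

\emph{The residual.} For $t\ge1$, take bits with means $\theta_t^{J+1}/(\kappa t)$ and $\theta_t^J/(\kappa t)$. Their difference, multiplied by $\kappa t/2$, is a $1$-coin for $b_t/2$. Lemma \ref{lem:rescale}, with bound $\epsilon_0/8$, then gives an $(\epsilon_0/2)$-coin for $b_t$ at cost $O(\epsilon_0^{-2}Hk_J)$. For $t=0$ we have $b_0=0$.

\emph{The correction.} We have
\[
\sum_{u<t}64h\epsilon_u=(\epsilon_t-\epsilon_0)/4\le\epsilon_t/4 .
\]
So the probabilities in Algorithm \ref{alg:fast} sum to at most $3/4$. By \eqref{eq:corr}, Lemma \ref{lem:corr} and induction on $t$, $\textsc{Coin}_t$ is an $\epsilon_t$-coin for $\xi_t$. It invokes Lemma \ref{lem:corr} with probability at most $1/4$, and then makes at most two recursive calls in expectation. Its cost $m_t$ therefore satisfies
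\[
m_t\le K+\tfrac12\max_{u<t}m_u,\qquad K=O\big((\epsilon_0^{-2}H+H^3)(40H)^J\big)=e^{O(\ell^2)} .
\]
Hence $m_t\le2K$. The final rejection step has cost $O(K)$ and outputs a sample from $\tilde\pi_t[\epsilon_t+\xi_t]=\pi_t$.

\emph{Combining the blocks.} Each draw from $\nu$ is supplied by the preceding block, so each block multiplies the cost bound by $e^{O(\ell^2)}$. Since $n\ge\ell/(2h)$, there are at most $1+2\Lambda/\ell$ blocks. The total cost is $\exp(O(\Lambda\ell+\ell^2))$. Finally, $\Lambda=\kappa T\sqrt H\ge\sqrt H\ge\ell/2$ and $\ell=O(\log H)$. \qed

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

\emph{Part (a).} Implied constants may depend on $\gamma$ and $|\cA|$. Let $q^*$ and $v^*$ be the normalized optimal value functions of the single model. Treat the whole run as one block, with $\nu=\pi_0$. Summing Lemma \ref{lem:npg} over the iterations gives $\|\theta_t-\kappa tq^*\|\le R$ for all $t\le T$, where $R=O(\log T)$.

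Under a softmax distribution, the mean logit is within $\log|\cA|$ of the largest logit. So for $t\ge1$ and any bounded $\xi$, the policy $\pi=\pi_t[\xi]$ satisfies
\[
v^*(s)-\E_{a\sim\pi}q^*(s,a)\le\frac{\log|\cA|+2R+2\|\xi\|}{\kappa t}.
\]
By the performance difference lemma, $\|v^*-v^\pi\|\le K(1+\|\xi\|)/(\kappa t)$ for some $K=O(\log T)$. We claim that
\begin{equation}\label{eq:lip}
\|q^{\pi_t[\xi]}-q^{\pi_t}\|\le\frac{4HK}{\kappa t}\|\xi\| .
\end{equation}
If $\|\xi\|>1$, both functions lie between $q^*-2K\|\xi\|/(\kappa t)$ and $q^*$, which proves the claim. If $\|\xi\|\le1$, note that $A^\pi\le v^*-v^\pi$ and $\E_{a\sim\pi}A^\pi=0$ imply $\E_{a\sim\pi}|A^\pi|\le2\|v^*-v^\pi\|$. This is at most $4K/(\kappa t)$ for each policy $\pi_t[z\xi]$ with $z\in[0,1]$, and the first bound in Lemma \ref{lem:var}(c) gives \eqref{eq:lip}.

The errors of the iteration \eqref{eq:picard} now satisfy $e^j_0=0$, $e_t^0\le T$ and $e_t^{j+1}\le\sum_{1\le u<t}(4HK/u)e_u^j$. Hence $e_T^j\le T\Sigma^j/j!$, where $\Sigma=4HK(1+\log T)=O(\log^2T)$. Some $j=O(\log^2T+\log(1/\varepsilon))$ gives $e_T^j\le\varepsilon/2$, and then $\nu[\theta_T^j]$ is within total variation distance $\varepsilon$ of $\pi_T$. Sample this policy as in Section \ref{sec:fast}, with Lemma \ref{lem:race} in place of Poisson rejection. Each of the $j$ levels multiplies the cost by $T^{O(1)}$.

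\medskip
\emph{Conventions for the lower bounds.} We use two actions, $+$ and $-$. Replacing each by $|\cA|/2$ identical copies does not change the dynamics. The \emph{log-odds} at a state is $\log(\pi(+\mid s)/\pi(-\mid s))$. It starts at $0$, and each iteration adds $\kappa\{q(s,+)-q(s,-)\}$.

There are absorbing states $\oplus$ and $\ominus$, with rewards $1$ and $0$. We say that an action \emph{wins with probability $p$} if it leads to $\oplus$ with probability $p$ and to $\ominus$ otherwise. At the initial state, in every model, $-$ leads to $\ominus$ and $+$ leads to a \emph{clock} state. The data come from always playing $-$. All models agree on these data, so $\mathcal C$ is the whole model class. Since $\pi_t$ has full support, the worst model is the one with the smallest value at the clock.

\medskip
\emph{Part (b).} All rewards outside $\oplus$ are $0$, and the models are $M_0$ and $M_1$. Let $\sigma$ be the logistic function, $p'=\sigma(\kappa\gamma/2)$ and $\alpha=(p'-1/2)/2$. At the clock, the actions $(+,-)$ win with probabilities $(1/2,0)$ in $M_0$ and $(\alpha,\alpha+1/2)$ in $M_1$. If the clock plays $+$ with probability $p$, then $M_0$ is strictly worse for $p<1/2+\alpha$, and $M_1$ is strictly worse for $p>1/2+\alpha$. So $p$ alternates between $1/2$ and $p'$, and the run uses $M_0,M_1,M_0,\dots$

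Add a state $s^\star$ and $N=\lfloor e^{\kappa T/400}\rfloor$ leaf states, of which at most one is marked. A marked leaf leads to $\oplus$, and an unmarked leaf leads to $\ominus$. The transitions at $s^\star$ are as follows.
\begin{itemize}
\item In $M_0$, action $+$ leads to $s^\star$ or $\oplus$ with equal probability, and $-$ leads to $\ominus$.
\item In $M_1$, action $+$ leads to a uniform leaf, and $-$ wins with probability $2/(4-\gamma)$.
\end{itemize}
If $s^\star$ plays $+$ with probability $p$, then $q_{M_0}(s^\star,+)=f(p):=\gamma/(2-\gamma p)$. Also $q_{M_1}(s^\star,-)=f(1/2)$. So, for even $t$, the log-odds at $s^\star$ satisfies
\[
y_{t+2}=y_t+\kappa\{f(\sigma(y_t))-f(1/2)+\zeta\},
\]
where $\zeta=\gamma^2/N$ if a leaf is marked and $\zeta=0$ otherwise.

Without a mark, $y_t=0$ at even times. Hence $y_T\le2/3$ and $\pi_T(+\mid s^\star)<0.67$.

With a mark, use $f'\ge1/16$ and $\sigma(y)-1/2\ge\min\{y,1\}/5$ for $y\ge0$ to get
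\[
y_{t+2}\ge y_t+\frac\kappa{80}\Big(\min\{y_t,1\}+\frac{20}N\Big).
\]
While $y_t\le1$, each pair of iterations multiplies $y_t+20/N$ by at least $1+\kappa/80\ge e^{\kappa/81}$. So $y_t\ge1$ after $\lceil81(\log N)/\kappa\rceil$ pairs, and $y_t\ge5$ after $\lceil320/\kappa\rceil$ more. These pairs fit in $T$ iterations when $\kappa T\ge1200$. A final unpaired iteration only increases $y_t$. Thus $\pi_T(+\mid s^\star)>0.99$.

A sampler with error $1/10$ outputs $+$ with probability below $0.77$ in the first case and above $0.89$ in the second. The two executions can be coupled to agree until the marked leaf is queried. So, on the unmarked instance, each leaf is queried with probability at least $0.12$. The cost is at least $0.12N\ge e^{c\kappa T}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $H_0$ be a large absolute constant. If $H\le H_0$, then $\Lambda\log H=O(\kappa T)$, and Theorem \ref{thm:two}(b) applies. Assume $H>H_0$, and keep the conventions of Appendix \ref{app:two}. Let $k$ be the largest odd integer with $k\le H/4$, and set
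\[
\tau=\Big\lceil\frac{800}{\kappa\sqrt k}\Big\rceil,\qquad D=\Big\lfloor\frac T{2\tau}\Big\rfloor .
\]
We have $T/\tau=\Omega(\Lambda)$ and $\Lambda\ge\kappa T\ge C_0$. For large $C_0$, therefore, $D\ge1$ and $D=\Omega(\Lambda)$.

\paragraph{Step 1: a recursive code.}
Let $\phi(z)=\frac12\max\{-1,\min\{1,z\}\}$, and let $N$ be an integer chosen below. To encode a bit $b\in\{\pm1\}$, draw $\omega$ uniformly from $\{\pm1\}^k$ and output two kinds of bits:
\begin{itemize}
\item \emph{address bits} $g_j=b\,\omega_j$, for $j\le k$;
\item \emph{table bits} $\psi(a,i)\in\{\pm1\}$, for $a\in\{\pm1\}^k$ and $i\le N$. Given $\omega$, they are independent, with means $\phi(\langle\omega,a\rangle/\sqrt k)$.
\end{itemize}
Encode each output bit again, independently, until there are $D$ layers. This gives a tree whose root, at level $D$, carries $b$ and whose leaves are at level $0$.

\begin{lemma}\label{lem:query}
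Suppose an algorithm reads leaves adaptively, and reads at most $Q$ of them in expectation for every assignment of leaf bits. Then its output laws for $b=+1$ and $b=-1$ are within total variation distance $(17k^{-1/6})^DQ$.
\end{lemma}

\begin{proof}
First consider one encoding, and let $m=\lceil k^{1/6}\rceil$. Specify the values of at most $m$ output bits. Let $p_b>0$ be their probability, written as a sum over the vectors $\omega$ that match the specified address bits. Negating $\omega$ on those address coordinates maps the terms of $p_+$ bijectively to the terms of $p_-$. This changes the mean of each table bit by at most $m/\sqrt k$. Since $|\phi|\le1/2$, the log-probability of each specified table bit changes by at most $2m/\sqrt k$. Hence
\[
|\log(p_+/p_-)|\le2m^2/\sqrt k .
\]

Now let a simulator answer requests for output bits one at a time, storing its answers. For a new request, let $c_b$ be the conditional probability of the answer $+1$, given the earlier answers, when the encoded bit is $b$. The simulator draws a fresh uniform $Z\in[0,1]$ and answers $+1$ if and only if $Z\le c_b$. For fixed $b$, its answers have the correct joint law. It needs to know $b$ only if $Z$ falls between $c_+$ and $c_-$. For each of the first $m$ new requests, the display gives $|\log(c_+/c_-)|\le4m^2/\sqrt k$. So this event has conditional probability at most $4m^2/\sqrt k\le16k^{-1/6}$.

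Place a simulator at every internal node of the tree. When it first needs its own bit, it requests that bit from its parent; the root requests $b$ itself. The algorithm's view then has the correct law. Indeed, the nodes below the root see only its answers, so the root simulator can be replaced by an encoding drawn in advance. Conditioning on this encoding, the same replacement applies one level lower, and so on.

Let $R_d$ be the number of distinct bits requested at level $d$. A node requests its own bit only if the above event occurs in one of its first $m$ new requests, or if it receives more than $m$ new requests. Therefore
\[
\E R_{d+1}\le(16k^{-1/6}+1/m)\,\E R_d\le17k^{-1/6}\,\E R_d .
\]
Since $\E R_0\le Q$, the root requests $b$ with probability at most $(17k^{-1/6})^DQ$. With shared randomness, the executions for the two values of $b$ agree until it does so.
\end{proof}

\paragraph{Step 2: decoding from weak observations.}
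Call an encoding of $b$ \emph{good} if
\[
\frac bN\sum_{i\le N}\psi(a,i)\ge0.45\quad\text{for all $a$ with }\langle g,a\rangle\ge\sqrt k .
\]
For these $a$, each $b\,\psi(a,i)$ has conditional mean $1/2$. By Hoeffding's inequality, an encoding fails to be good with probability at most $2^ke^{-N/800}$. The tree contains at most $(k+2^kN)^D$ encodings. We fix $N$ so large that all of them are good with probability at least $0.99$.

A \emph{look} at a bit $x$ is an independent sign $Y$ with $x\,\E Y\ge5/\sqrt k$. The \emph{decoder} of a node takes one look at each address bit, obtaining $a\in\{\pm1\}^k$. It then draws $i$ uniformly, takes $k$ looks at $\psi(a,i)$, and outputs their majority. By Hoeffding's inequality, $\langle g,a\rangle<\sqrt k$ with probability at most $e^{-8}$, and the majority differs from $\psi(a,i)$ with probability at most $e^{-12}$. For a good encoding of $b$, it follows that
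\begin{equation}\label{eq:decode}
b\,\E[\text{output}]\ge0.45(1-e^{-8})-e^{-8}-2e^{-12}\ge0.4 .
\end{equation}
Above the root, add one \emph{copy node} at each level $d$ with $D<d<\lceil T/\tau\rceil$. It carries the root bit. Its decoder outputs the majority of $k$ looks at the node below it, and so also satisfies \eqref{eq:decode}.

\paragraph{Step 3: the models.}
Add an absorbing state $\odot$, and give reward $1/2$ to all states other than $\oplus$ and $\ominus$. Then $U:=2v-1$ equals $1,-1,0$ at $\oplus,\ominus,\odot$, and satisfies $U(s)=\gamma\,\E U(s')$ at all other states.

A leaf $x$ has one state $s_x$. In every model it leads to $\oplus$ if its bit is $+1$, and to $\ominus$ otherwise. These are the only transitions that depend on the bits. Every other node $x$ has one state for each unfinished transcript of its decoder, and $s_x$ is the empty transcript. The \emph{target} of such a state is the node that the decoder looks at next. For $0\le d<\lceil T/\tau\rceil$, model $M_d$ is defined as follows.
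\begin{itemize}
\item Decoder states at level $d$ \emph{run}. The action is appended to the transcript as the outcome of the look. The draw of $i$, if any, is part of the $k$-th transition. The last transition leads to $\oplus$ or $\ominus$ according to the decoder's output.
\item Decoder states at level $d+1$ \emph{listen}. Action $+$ leads to $s_y$, where $y$ is the target, and action $-$ leads to $\odot$.
\item All other decoder states \emph{idle}. Both actions lead to $\odot$.
\end{itemize}
One further state $s^\star$ idles in $M_d$ for $d<D$. For $d\ge D$ it listens, with the unique node at level $d$ as its target.

We want $M_d$ to be the worst model during \emph{phase} $d$, which consists of the iterations $d\tau\le t<(d+1)\tau$. At the clock, let $(+,-)$ win with probabilities $(\alpha_d+\beta_d,\alpha_d)$ in $M_d$, where $\beta_d=2^{-d-1}$. Along the intended sequence, the clock's probability $p_t$ of playing $+$ increases strictly and does not depend on the $\alpha_d$. Choose $\bar p_d\in(p_{d\tau-1},p_{d\tau})$ for $d\ge1$, and set
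\[
\alpha_0=0,\qquad \alpha_d=\alpha_{d-1}+(\beta_{d-1}-\beta_d)\bar p_d .
\]
These are valid probabilities, since $\alpha_d+\beta_d\le\beta_0$. When the clock plays $+$ with probability $p$, its value in $M_d$ minus its value in $M_{d-1}$ is $\gamma(\beta_{d-1}-\beta_d)(\bar p_d-p)$. By induction on $t$, the intended model is the unique minimizer at every iteration, whatever the leaf bits are.

\paragraph{Step 4: mirror ascent runs the decoders.}
Suppose all encodings are good, and write $b_x$ for the bit of node $x$. We claim that at every iteration $t$ of phase $d$, the values under $M_d$ and $\pi_t$ satisfy
\begin{equation}\label{eq:claim}
b_x\,U(s_x)\ge1/10\qquad\text{for every node $x$ at level }d .
\end{equation}
For $d=0$, we have $U(s_x)=\gamma b_x$. Assume \eqref{eq:claim} for phase $d$, and suppose that phase $d+1$ occurs.

A state at level $d+1$ idles before phase $d$, so it enters that phase with log-odds $0$. If its target is $y$, each iteration of the phase adds $\kappa\gamma U(s_y)/2$. At the end of the phase, its log-odds depends only on $y$, and $b_y$ times the log-odds is at least $\tau\kappa/40\ge20/\sqrt k$. Its action $Y$ then satisfies
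\[
b_y\,\E Y\ge\tanh(10/\sqrt k)\ge5/\sqrt k ,
\]
so $Y$ is a look at $b_y$.

A decoder makes $k$ or $2k$ transitions, according to its type, and $\gamma^{2k}\ge1-2k/H\ge1/2$. By \eqref{eq:decode}, every node $x$ at level $d+1$ satisfies $b_xU(s_x)\ge0.2$ at the first iteration of phase $d+1$. The model stays fixed during that phase. By Lemma \ref{lem:var}(d), $U(s_x)$ changes by at most $4\kappa(\tau-1)\le3200/\sqrt k$ between its first and last iterations. This is at most $0.1$ for large $H_0$, which proves \eqref{eq:claim}.

\paragraph{Step 5: conclusion.}
The state $s^\star$ listens to a node carrying $b$ for at least $T/2$ iterations. By \eqref{eq:claim}, $b$ times its final log-odds is at least $\kappa T/80\ge5$. Thus $\pi_T(b\mid s^\star)\ge0.99$ whenever all encodings are good.

For either value of $b$, a sampler with error $1/10$ therefore outputs $b$ at $s^\star$ with probability at least $0.99\cdot0.89>0.88$. Its two output laws are at total variation distance at least $3/4$. The indices of the selected models do not depend on the bits, and a strong query reveals at most one leaf bit. By Lemma \ref{lem:query}, for large $H_0$ the cost is at least
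\[
\tfrac34\big(k^{1/6}/17\big)^D\ge H^{D/7}\ge H^{c\Lambda}.
\]
This completes the proof. \qed

\section{Supporting lemmas}

\begin{lemma}\label{lem:var}
Fix $P$ and $\pi$, write $q,v,A$ for their normalized functions, and let
\[
(Gf)(s,a)=\sum_{j\ge1}\gamma^j\,\E_{P,\pi}[f(s_j,a_j)\mid s_0=s,a_0=a].
\]
(a) If $\pi'=(1+w)\pi$ is a policy and $w$ is bounded, then $\Delta=q_P^{\pi'}-q$ satisfies $\Delta=G(wA)+G(w\Delta)$.\\
(b) $\big\|G|A|\big\|\le\gamma\sqrt H$.\\
(c) Let $G_z$ and $A_z$ correspond to the policy $\pi[z\xi]$. Then
\[
\|q_P^{\pi[\xi]}-q\|\le\|\xi\|\sup_{0\le z\le1}\big\|G_z|A_z|\big\|\le\sqrt H\,\|\xi\| .
\]
(d) If $0<\kappa\le1$ and $\pi'=\pi[\kappa q]$, then $0\le v_P^{\pi'}-v\le2\kappa$.
\end{lemma}

\begin{proof}
Subtracting the Bellman equations gives $\Delta(s,a)=\gamma\,\E_{P,\pi}[(\Delta+wq_P^{\pi'})(s_1,a_1)]$. So $\Delta=G(wq)+G(w\Delta)$. Since $\E_{a\sim\pi}w(s,a)=0$, we have $G(wv)=0$, and (a) follows.

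Next let $\pi'$ be any policy with $\E_{a\sim\pi'}A(s,a)\ge0$ at every state. Since $v\ge0$, we have $\E_{a\sim\pi'}A^2\le\E_{a\sim\pi'}q^2-v^2$. Jensen's inequality gives $q(s,a)^2\le1-\gamma+\gamma\,\E_Pv(s')^2$. Telescoping, from any initial state,
\begin{equation}\label{eq:var}
\sum_{j\ge0}\gamma^j\,\E_{P,\pi'}A(s_j,a_j)^2\le1 .
\end{equation}
Take $\pi'=\pi$, start from $s_1$, and apply the Cauchy--Schwarz inequality to obtain (b).

For (c), note that $\pi[z\xi]/\pi-1=z(\xi-\E_{a\sim\pi}\xi)+O(z^2)$ uniformly as $z\to0$. By (a) and $\E_{a\sim\pi}A=0$, the derivative of $z\mapsto q_P^{\pi[z\xi]}$ at $0$ is $G(\xi A)$. In the same way, its derivative at $z$ is $G_z(\xi A_z)$. Integrate over $[0,1]$ and use (b).

For (d), $\E_{a\sim\pi'}[Ae^{-\kappa A}]$ is proportional to $\E_{a\sim\pi}A=0$. Since $|\kappa A|\le1$,
\[
\E_{a\sim\pi'}A=\E_{a\sim\pi'}\big[A(1-e^{-\kappa A})\big]\in\big[0,\;2\kappa\,\E_{a\sim\pi'}A^2\big].
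\]
The performance difference lemma states that $v_P^{\pi'}-v=\sum_{j\ge0}\gamma^j\E_{P,\pi'}A(s_j,a_j)$. Now apply \eqref{eq:var}.
\end{proof}

\begin{lemma}[\citealp{huber}]\label{lem:huber}
Let $L>1$ and $\delta\in(0,1)$ be known. Given independent bits with unknown mean $p\le(1-\delta)/L$, one can generate a bit with mean exactly $Lp$, using at most $9.5L/\delta$ input bits in expectation.
\end{lemma}

\begin{lemma}\label{lem:rescale}
Suppose $f$ has a $1$-coin and $\|f\|\le\beta$ for a known $\beta\in(0,1/4]$. Then $f$ has a $2\beta$-coin that makes $O(\beta^{-2})$ calls to the $1$-coin in expectation.
\end{lemma}

\begin{proof}
One call gives a bit with mean $(1+f)/2$. Lemma \ref{lem:huber}, with $\delta=\beta/(1+2\beta)$, turns $O(1/\beta)$ such bits into a bit with mean $(1+f)/(1+2\beta)$. Its complement has mean $(2\beta-f)/(1+2\beta)$. A second application, with $\delta=1/4$, turns $O(1/\beta)$ complements into a bit $X$ with mean $1/2-f/(4\beta)$. Return $2\beta(1-2X)$.
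\end{proof}

\begin{lemma}[Fast exponential Bernoulli race, \citealp{dughmi}]\label{lem:race}
Given $\delta>0$ and independent bits with unknown means $f_1,\dots,f_m$, one can sample an index $i$ with probability exactly proportional to $e^{\delta f_i}$. The expected number of bits used is polynomial in $m$ and $1+\delta$.
\end{lemma}

\begin{lemma}[\citealp{agarwal}, Theorem 16, in our normalization]\label{lem:npg}
If all $P_t$ in \eqref{eq:moma} are equal, then $\|v^*-v^{\pi_t}\|\le H\log|\cA|/(\kappa t)+H/t$ for every $t\ge1$. Consequently, the same bound holds for $\|q^*-q^{\pi_t}\|$.
\end{lemma}

\end{document}
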